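# A Nearly Square-Root Asymptotic Rate for Sampled Subanalytic Minimax Problems in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Preface

We consider minimax problems that are convex in the outer variable and whose nonconcave inner variable, of dimension $m$, can only be drawn at random. Even the exact solution of the problem formed by all $s$ draws can have an error of order $s^{-2/m}$. We show that the exponent need not depend on $m$.

Suppose that near-maximizers have at least polynomially small probability. If the data are subanalytic and Lipschitz in the outer variable, a single rule attains the error $s^{-1/2+o(1)}$ with probability 1. This result is asymptotic, and the rule is not claimed to be efficient. For nondegenerate problems with smooth data and a smooth sampling density, an explicit algorithm holding only two inner points attains any exponent below $1/2$. For $m\ge5$ we prove matching lower bounds for rules that observe only the sampled functions.

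## 1. Introduction

Our purpose is to determine how fast random search can solve the problem

$$F^*=\min_{x\in X}F(x),\qquad F(x)=\max_{y\in Y}f(x,y).\tag{1}$$

Here $X\subset R^n$ is convex and compact, $Y\subset R^m$ is compact, and $f$ is continuous and convex in $x$. Nothing is assumed about concavity in $y$.

Ermoliev and Gaivoronski (1982) studied a procedure of Ermoliev and Nedeva that avoids covering $Y$ by a fine grid. It compares one retained point with points drawn from a fixed measure $P$, keeps the best, and makes a subgradient step. They proved convergence under the condition that

$$\gamma(\varepsilon)=\inf_{x\in X}P\{y: f(x,y)\ge F(x)-\varepsilon\}$$

is positive. We use the quantitative form of this condition,

$$\gamma(\varepsilon)\ge c\,\varepsilon^{\alpha},\qquad 0<\varepsilon\le1,\tag{2}$$

for some $c,\alpha>0$. On a cube, with a Lipschitz function and a density bounded below, it holds with $\alpha=m$. Smooth interior maxima give $\alpha=m/2$.

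Their procedure uses a drawn point $y$ only through the function $f(\cdot,y)$. We call any measurable rule with this property, based on independent draws from $P$, a *sampling rule*. The restriction is forced when $y$ is a hidden disturbance of which only the effects are recorded. If $y$ can be chosen freely, local methods may converge much faster (Hettich and Kortanek, 1993).

Sampling removes the grid, but the dimension reappears in the rate. The natural benchmark is to keep all $s$ draws and minimize

$$F^s(x)=\max_{\nu\le s}f(x,y^\nu)\tag{3}$$

exactly, as in the scenario method of Calafiore and Campi (2005). The error bounds for this method have order $s^{-1/\alpha}$, up to logarithms (Kanamori and Takeda, 2012; Mohajerin Esfahani et al., 2015). Faster algorithms for a finite maximum (Carmon et al., 2021; Gladin et al., 2026) reduce the work of solving (3), but not its error.

We prove that this benchmark can be beaten.

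* Theorem 1 concerns smooth nondegenerate problems whose density has smoothness $k\ge2$. A modification of the two-point procedure has mean error $s^{-(k+2)/(2k+2\alpha)}$, up to logarithms. The exponent tends to $1/2$ as $k$ grows.
* Theorem 2 dispenses with nondegeneracy and differentiability. One sampling rule, depending only on $X$, has error $s^{-1/2+o(1)}$ with probability 1 on every subanalytic problem that satisfies (2) and is Lipschitz in $x$.
* Theorem 3 shows, for $m\ge5$, that no sampling rule improves on the exponent $1/2$, or on the exponent of Theorem 1 with $\alpha=m/2$.

Thus a minimax problem can be solved to accuracy $\varepsilon$ before any $\varepsilon$-maximizer at its solution has been drawn. Only the exponent is freed from $m$. The constants, and the time at which the rate sets in, depend on the problem and may be very large.

Several ingredients have earlier sources. For a single random variable, Hall (1982) showed that the endpoint of its distribution can be estimated faster than by the sample maximum. Zhigljavsky and Žilinskas (2008) describe the use of such estimates in global optimization. They cannot simply be inserted into (1), because minimization drives $x$ toward points where several local maxima exchange places, and the required tail expansions are not uniform there.

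Extrapolation along a penalty trajectory goes back to Fiacco and McCormick (1968). The closest precedent for our use of it is Bach (2021), who extrapolates smoothed polyhedral functions. Wei et al. (2018) sample constraints from Gibbs distributions. We also use the sampler of Hastings (1970), its analysis by Mengersen and Tweedie (1996), and the averaging of Polyak and Juditsky (1992).

## 2. Algorithm

We change the procedure in two ways. Each new point receives a small random bonus in the comparison, and the results of several runs are combined linearly.

Fix $k\ge2$ and a small number $h>0$, and put

$$L=\log(1/h),\qquad N=\lceil h^{-\alpha}L^2\rceil,\qquad T=\lceil h^{-k}\rceil,\qquad \rho=h^{1+k/2}L^2 .$$

A *run at level $h'$* starts from arbitrary $x^0\in X$, $y^0\in Y$. For $t=0,\dots,2T-1$ it performs the following steps.

(i) Put $z=y^t$. Repeat $N$ times: draw $y$ from $P$ and an independent standard exponential variable $\xi$, and replace $z$ by $y$ if
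$$f(x^t,y)+h'\xi>f(x^t,z).$$

(ii) Put $y^{t+1}=z$.

(iii) With $\pi_X$ denoting projection on $X$, put
$$x^{t+1}=\pi_X\big(x^t-\rho f_x(x^t,y^{t+1})\big).$$

For $h'=0$ these are the steps studied by Ermoliev and Gaivoronski. Using $NT$ further draws $z^\nu$, the run returns

$$\bar x(h')=\frac1T\sum_{t=T}^{2T-1}x^t,\qquad \bar F(h')=h'\log\Big(\frac1{NT}\sum_{\nu=1}^{NT}e^{f(\bar x(h'),z^\nu)/h'}\Big).$$

Let $r=\lceil k/2\rceil$ and define weights by

$$\sum_{j=0}^Jw_jz^j=\prod_{a=1}^{r}\Big(\frac{z-2^{-a}}{1-2^{-a}}\Big)^{a+1}.\tag{4}$$

Make one run at each level $h_j=2^{-j}h$, $0\le j\le J$, and output

$$\hat x=\pi_X\Big(\sum_jw_j\bar x(h_j)\Big),\qquad \hat F=\sum_jw_j\bar F(h_j).$$

The number of draws from $P$ is $s=3(J+1)NT$. At any time the algorithm holds two points of $Y$ and a fixed number of vectors and scalars.

We call a maximizer of $f(x,\cdot)$ *nondegenerate* if there are smooth coordinates $(u,v)\in R^{m-l}\times R^l$ centered at it such that $Y$ is locally $\{v\ge0\}$, all $\partial f/\partial v_j$ are negative, and $f_{uu}$ is negative definite. The case $l=0$ is an interior maximum. The value of such a local maximum depends smoothly on $x$.

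**Theorem 1.** *Suppose that*

*(a) $f$ is infinitely differentiable near $X\times Y$ and convex in $x$;*

*(b) condition (2) holds;*

*(c) $F$ has a minimizer $x^*$ in the interior of $X$, and $f(x^*,\cdot)$ has finitely many global maximizers $y_1,\dots,y_q$, all nondegenerate, with local maximum values $\varphi_i(x)$;*

*(d) the vectors $g_i=f_x(x^*,y_i)$ are affinely independent, $\sum\lambda_ig_i=0$ for some $\lambda_i>0$ with $\sum\lambda_i=1$, and $A=\sum\lambda_i\varphi_i''(x^*)$ is positive definite on the subspace orthogonal to all $g_i$;*

*(e) near each $y_i$, the measure $P$ has a density on $Y$ equal to $p_i(y)+O(|y-y_i|^k)$, where $p_i$ is a polynomial, $p_i(y_i)>0$, and $k\ge2$.*

*Then there is a constant $C$, depending on the problem and on $k$, such that for all small $h$*

$$E[F(\hat x)-F^*]+E|\hat F-F^*|\le C\,s^{-\frac{k+2}{2k+2\alpha}}(\log s)^{C}.$$

Conditions (c) and (d) are the usual nondegeneracy conditions of semi-infinite programming. The algorithm does not know $q$, $y_i$ or $\lambda_i$.

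**Proof**

Put $\sigma=h^{k/2}$, so that $\sigma\le h$ and $\rho=h\sigma L^2$. The letters $c,C$ denote positive constants independent of $h$. The levels $h_j$ differ by bounded factors, so we write $h$ for the level when discussing one run. Define

$$Z_h(x)=\int e^{f(x,y)/h}P(dy),\qquad F_h=h\log Z_h .$$

The function $F_h$ is convex. Its gradient is the mean of $f_x(x,\cdot)$ under the probability measure $Q_x=Z_h(x)^{-1}e^{f(x,\cdot)/h}P$. By (2),

$$e^{-1}\gamma(h)\le Z_he^{-F/h}\le1,\qquad F-ChL\le F_h\le F.\tag{5}$$

**1.** We first compare $P$ with a smooth measure. Let $\tilde P$ have density $\sum\chi_ip_i$ on $Y$, where the $\chi_i\ge0$ are smooth, have small disjoint supports, and equal 1 near $y_i$. Define $\tilde Z_h$ and the convex function $\tilde F_h$ from $\tilde P$ in the same way.

Near $(x^*,y_i)$ we can write $f(x,u,v)=f(x,u,0)-\sum v_jc_j(x,u,v)$ with smooth $c_j>0$. Take $v_jc_j$ as new coordinates and apply the Morse lemma with parameters to $f(x,u,0)$. For $x$ in a small ball $B\subset X$ about $x^*$, this gives coordinates, depending smoothly on $x$, in which

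$$f=\varphi_i(x)-|u|^2-\textstyle\sum_j v_j,\qquad v\ge0.$$

Each $\varphi_i$ is the maximum of $f$ over a fixed neighborhood of $y_i$ in $Y$, and is therefore convex. Moreover $\nabla\varphi_i(x^*)=g_i$, and $F=\max\varphi_i$ on $B$.

Put $\alpha_i=(m+l_i)/2$ and $\tau=\sqrt h$. After rescaling, the contribution of $y_i$ to $\tilde Z_h$ is

$$h^{\alpha_i}e^{\varphi_i(x)/h}\int_{v\ge0}e^{-|u|^2-\sum v_j}a_i(x,\tau u,\tau^2v)\,du\,dv .$$

Here $a_i$ is smooth, has compact support in $(u,v)$, and satisfies $a_i(x,0,0)>0$. The integral is smooth and even in $\tau$. By Whitney (1943) it is a smooth function of $(x,\tau^2)$. Hence, on $B$,

$$\tilde Z_h=\sum_ie^{\psi_i/h},\qquad \psi_i(x)=\varphi_i(x)+\alpha_ih\log h+hb_i(x,h),\tag{6}$$

where $b_i$ is smooth in a neighborhood of $h=0$.

In these coordinates $|y-y_i|\le C(|u|+|v|+|x-x^*|)$. Points away from all the $y_i$ contribute an exponentially small fraction of $\tilde Z_h$. The same rescaling and (e) therefore give

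$$\int e^{f/h}\,d|P-\tilde P|\le C(\sigma+|x-x^*|^k)\,\tilde Z_h(x),\qquad x\in B.\tag{7}$$

We shrink $B$ so that the factor multiplying $\tilde Z_h$ is at most $1/2$ for small $h$.

**2.** We next follow the minimizer of $\tilde F_h$. In (6), replace $h\log h$ by an independent parameter $\eta$. Consider the following system in $(x,\mu,V)$:

$$\psi_i(x)-h\log\mu_i=V\quad(1\le i\le q),\qquad \sum\mu_i\nabla\psi_i(x)=0,\qquad\sum\mu_i=1 .$$

For $h=\eta=0$ it has the solution $(x^*,\lambda,F^*)$. A vector $(x',\mu',V')$ in the kernel of its Jacobian satisfies

$$\langle g_i,x'\rangle=V',\qquad Ax'+\sum\mu_i'g_i=0,\qquad\sum\mu_i'=0 .$$

Averaging the first equations with weights $\lambda_i$ gives $V'=0$. The second equation then gives $\langle Ax',x'\rangle=0$, so $x'=0$ by (d). Affine independence gives $\mu'=0$.

The solution is thus a smooth function of $(h,\eta)$. At $\eta=h\log h$ we obtain $x_h,\mu,V_h$ with

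$$\nabla\tilde F_h(x_h)=0,\qquad\tilde F_h(x_h)=V_h,\qquad|x_h-x^*|+|\mu-\lambda|\le ChL.$$

The nonconstant terms in the Taylor polynomials of degree $r$ of $x_h$ and $V_h$ are multiples of $h^a(\log h)^b$, with $1\le a\le r$ and $0\le b\le a$. Polynomial (4) equals 1 at $z=1$ and has a zero of order $a+1$ at $2^{-a}$. Consequently $\sum w_j=1$ and $\sum w_jh_j^a(\log h_j)^b=0$. It follows that

$$\Big|\sum w_jx_{h_j}-x^*\Big|+\Big|\sum w_jV_{h_j}-F^*\Big|\le C(hL)^{r+1}\le Ch\sigma L^{r+1}.\tag{8}$$

**3.** Write $d=x-x_h$, $D(x)=\tilde F_h(x)-V_h$ and $H=\tilde F_h''(x_h)$. We shall prove that, for all $x\in X$,

$$D(x)\ge c|d|^2,\qquad|\langle g_i,d\rangle|\le ChL|Hd|,\qquad|\nabla\tilde F_h(x)-Hd|\le CD(x)/h.\tag{9}$$

Put $e_i=\nabla\psi_i(x_h)=g_i+O(hL)$ and $A_h=\sum\mu_i\psi_i''(x_h)$. For $x\in B$, Jensen's inequality gives

$$D(x)=h\log\sum\mu_ie^{[\psi_i(x)-\psi_i(x_h)]/h}\ge\log\sum\mu_ie^{\psi_i(x)-\psi_i(x_h)} .$$

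The last function vanishes at $x_h$ together with its gradient, and its third derivatives are bounded uniformly in $h$. Its Hessian at $x_h$ is $A_h+\sum\mu_ie_ie_i^T$. This tends to $A+\sum\lambda_ig_ig_i^T$, which is positive definite by (d) and the convexity of the $\varphi_i$. The first inequality in (9) follows on a ball of fixed radius, and then on $X$ by convexity. Letting $h\to0$ also shows that $x^*$ is the only minimizer of $F$.

From (6) we have

$$Hd=A_hd+h^{-1}\sum\mu_i\langle e_i,d\rangle e_i .$$

In particular $|d|\le C|Hd|$. The coefficients $\mu_i\langle e_i,d\rangle$ sum to zero. Affine independence therefore gives $|\langle e_i,d\rangle|\le Ch|Hd-A_hd|\le Ch|Hd|$. This proves the second inequality.

For the third we adapt an argument of Bach (2014). Take means under the measure proportional to $e^{f/h}\tilde P$, and let primes denote derivatives in $x$. Then

$$\tilde F_h''[d,d]=Ef''[d,d]+h^{-1}\operatorname{Var}(f'd).$$

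The derivative of this expression along a unit vector $w$ is

$$Ef'''[d,d,w]+h^{-1}\operatorname{Cov}(f''[d,d],f'w)+2h^{-1}\operatorname{Cov}(f'd,f''[d,w])+h^{-2}E\big[(f'd-Ef'd)^2(f'w-Ef'w)\big].$$

Since $f''$ is positive semidefinite, its absolute value is at most $Ch^{-1}(|d|^2+\tilde F_h''[d,d])$. Integrate this bound along $x_h+\theta d$, $0\le\theta\le1$, with weight $1-\theta$. Taylor's formula gives $|\nabla\tilde F_h(x)-Hd|\le Ch^{-1}(|d|^2+D(x))$, which completes (9).

We now return to $P$. Since $k\ge2$, (7) gives

$$|F_h-\tilde F_h|\le Ch(\sigma+|d|^2)\ \text{ on }B,\qquad|\nabla F_h-\nabla\tilde F_h|\le C(\sigma+|d|^2)\ \text{ on }X.\tag{10}$$

Outside $B$ the second bound holds because both gradients are bounded. Put $G(x)=F_h(x)-F_h(x_h)$. Then

$$G(x)\ge cD(x)-Ch\sigma,\qquad x\in X.\tag{11}$$

On $B$ this follows from (9) and (10). Outside $B$, the function $D$ is bounded, while $G\ge c$ by (5) and the uniqueness of $x^*$.

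**4.** Let us examine a run. Step (i) accepts $y$ with probability

$$\min\{1,e^{[f(x,y)-f(x,z)]/h}\}\ge e^{[f(x,y)-F(x)]/h},\qquad x=x^t .$$

This transition is reversible with respect to $Q_x$. By (5), it dominates $e^{-1}\gamma(h)Q_x$. After $N$ repetitions, the law of $z$ is within $(1-\gamma(h)/e)^N\le e^{-cL^2}$ of $Q_x$ in total variation.

The conditional mean of $g^t=f_x(x^t,y^{t+1})$ is therefore $\nabla F_h(x^t)+O(e^{-cL^2})$. With $d_t=x^t-x_h$, convexity gives

$$E|d_{t+1}|^2\le E|d_t|^2-2\rho EG(x^t)+C\rho^2.\tag{12}$$

By (9) and (11), the right side is at most $(1-c\rho)E|d_t|^2+C\rho^2$. Since $\rho T\ge L^2$, this yields the first bound below. Summing (12) yields the second, and (11) the third:

$$E|d_t|^2\le C\rho\ \ (t\ge T),\qquad\frac1T\sum_{t=T}^{2T-1}EG(x^t)\le C\rho,\qquad\frac1T\sum_{t=T}^{2T-1}ED(x^t)\le C\rho.\tag{13}$$

**5.** We now estimate the average. Write $x^{t+1}=x^t-\rho g^t+\rho\beta^t$. The projection correction $\beta^t$ is bounded, and it vanishes unless $|d_t|\ge c$, because $x^*$ is interior. Hence $E|\beta^t|\le C\rho$ for $t\ge T$.

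Sum over $T\le t<2T$. The martingale differences in $g^t$ are bounded and orthogonal, so

$$E\Big|\frac1T\sum\nabla F_h(x^t)\Big|\le C\Big(\frac{\sqrt\rho}{\rho T}+\rho+\frac1{\sqrt T}\Big)\le C\sigma .$$

Put $\bar d=\bar x(h)-x_h$. By (9), (10) and (13), $E|H\bar d|\le C(\sigma+\rho/h)\le C\sigma L^2$. Consequently

$$E|\langle g_i,\bar d\rangle|\le Ch\sigma L^3,\qquad E|\bar d|^2\le Ch\sigma L^2.\tag{14}$$

For every vector $\Delta$,

$$F(\pi_X(x^*+\Delta))-F^*\le\sum_i|\langle g_i,\Delta\rangle|+C|\Delta|^2 .$$

If $x^*+\Delta\in B$, this is Taylor's formula for the $\varphi_i$. Otherwise it follows from the boundedness of $F$. Taking $\Delta=\sum w_j\bar x(h_j)-x^*$ and using (8) and (14), we obtain

$$E[F(\hat x)-F^*]\le Ch\sigma L^{r+2}.$$

**6.** It remains to treat the value. Convexity of $G$, (11) and (13) give $E|G(\bar x)|\le C\rho$. By (10), $E|F_h(\bar x)-V_h|\le C\rho$.

Write $\bar F=F_h(\bar x)+h\log S$. Given $\bar x$, the variable $S$ has mean 1 and, by (5), variance at most $e/(\gamma(h)NT)\le C\sigma^2$. If $S\ge1/2$, then $|\log S|\le2|S-1|$. The opposite event has probability at most $C\sigma^2\le Ch\sigma$, and $|h\log S|\le\max f-\min f$ always. Thus $E|\bar F-V_h|\le C\rho$, and (8) gives $E|\hat F-F^*|\le Ch\sigma L^{r+2}$.

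Since $s$ has order $h^{-k-\alpha}L^2$, the theorem follows. ∎

## 3. Problems without nondegeneracy

The expansion in part 2 above can fail when a multiplier vanishes, a maximum is flat, or the maximizers form a continuum. We now show that the exponent $1/2$ survives in all these cases for subanalytic data.

"Subanalytic" means globally subanalytic. This class contains the semialgebraic sets and functions, and the restrictions to compact boxes of functions analytic near those boxes. It is closed under arithmetic operations, composition, and partial minimization and maximization. We need two further facts.

* A subanalytic function of one variable $u$ is given, for small $u>0$, by a convergent series in powers of some $u^{1/M}$, with finitely many negative powers (see van den Dries and Miller, 1996).
* The integral in $y$ of a bounded subanalytic function of $(u,y)$ over a compact subanalytic set is a finite sum of products of subanalytic functions of $u$ and logarithms of positive subanalytic functions of $u$ (Comte et al., 2000; Cluckers and Miller, 2011).

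**Theorem 2.** *Let $X$ be convex, compact and subanalytic. There is a sampling rule $(\hat x_s,\hat F_s)$, $\hat x_s\in X$, depending only on $X$, with the following property. Suppose that*

*(a) $Y$ is a compact subanalytic subset of some $R^m$, and $P$ has a bounded subanalytic density;*

*(b) $f$ is continuous and subanalytic, and is convex and uniformly Lipschitz in $x$;*

*(c) condition (2) holds for some $c,\alpha>0$.*

*Let $x^\circ$ be the minimizer of $F$ with least norm. Then, with probability 1, for every $\delta>0$ and all sufficiently large $s$,*

$$|\hat x_s-x^\circ|+[F(\hat x_s)-F^*]+|\hat F_s-F^*|\le s^{-1/2+\delta}.$$

The rule uses the entire sample, and we give no bound on its computational cost.

**Proof**

Call a sequence $a_s$ a *good estimate* of $a$ if, for every $\delta>0$, we have $|a_s-a|\le s^{-1/2+\delta}$ eventually. Parts 1–5 are deterministic and concern functions of one variable. Parts 6–8 apply them one coordinate at a time.

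**1.** For an integer $M\ge2$ put $r_M=M^{-M}$. A *germ of order $M$* is a continuous function on $[0,r_M]$ of the form

$$g(u)=\sum_{l=0}^MA_l(u^{1/M})\log^lu=\sum_{\lambda,l}c_{\lambda,l}\,u^\lambda\log^lu .\tag{15}$$

Here the $A_l(w)$ are holomorphic and bounded by $M$ in $|w|<2/M$, and $A_l(0)=0$ for $l\ge1$. Absent coefficients are understood to be zero. After restriction, a germ of order $M$ is also a germ of any order divisible by $M$. The functions in the two facts above restrict to germs whenever they are continuous at 0.

We use countably many sets of germs, called *types*.

* The *analytic type* $M$ consists of the germs that extend holomorphically to $|u|<2/M$ with bound $M$.
* The *marked type* $(M,\lambda,l)$, where $\lambda>0$, consists of the germs of order $M$ with
$$|c_{\lambda,l}|\ge1/M,\qquad c_{\lambda-1,l}=c_{\lambda,l+1}=0.\tag{16}$$

By Montel's theorem, each type is compact in $C[0,r_M]$.

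Every germ belongs to a type, after its order is increased. Indeed, if it is not analytic at 0, consider its nonzero terms with $\lambda$ noninteger or $l>0$. Mark the one with the smallest $\lambda$ and, for that $\lambda$, the largest $l$. A nonzero germ with $g(0)=0$ always belongs to a marked type: make the same choice among all its nonzero terms.

**2.** We show that values determine coefficients with almost no loss. Let $D(u)=\sum_{l\le M}B_l(u^{1/M})\log^lu$, where the $B_l$ are holomorphic and bounded by $K$ in $|w|<1/M$. For $0<\delta<1/2$ there is $\mu=\mu(M,\delta)>0$ with the following property. If $|D|\le\eta$ on $[\mu,r_M/2]$ outside a set of measure at most $\mu$, then each coefficient $d_{\lambda,l}$ of $D$ satisfies

$$|d_{\lambda,l}|\le C(M,\delta,K,\lambda)\,\eta^{1-\delta}.\tag{17}$$

This is a form of the classical stability estimate for analytic continuation (compare Demanet and Townsend, 2019), and we include its proof. We may assume $0<\eta<1$.

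Substitute $u^{1/M}=w=e^{-\zeta}/M$. Then $D$ becomes holomorphic in $\operatorname{Re}\zeta>0$, with bound $C(1+|\zeta|)^M$. Put $R=2\pi(M+1)$ and $b=8e(R+1)$. Choose $\Lambda\ge2R$ with $b\le(\Lambda/R)^\delta$. For sufficiently small $\mu$, the hypothesis implies $|D|\le\eta$ on a subset of $[\Lambda,\Lambda+1]$ of measure at least $1/2$.

For every $J$, that subset contains $J$ points at mutual distances at least $1/(4J)$. On the disc $|\zeta-\Lambda|\le R$, the absolute values of their Lagrange basis polynomials have sum at most

$$\sum_{i=1}^J\frac{(4J(R+1))^{J-1}}{(i-1)!\,(J-i)!}\le b^J .$$

On the same disc, the Taylor polynomial of $D$ of degree $J-1$ has error at most $C(R/\Lambda)^J$. Interpolating this polynomial gives $|D|\le Cb^J(\eta+(R/\Lambda)^J)$. Take the least $J$ with $(R/\Lambda)^J\le\eta$. Then $|D|\le C\eta^{1-\delta}$ on the disc.

Now let $\zeta\in\Lambda+i[0,2\pi]$. The points $\zeta+2\pi ij$, $0\le j\le M$, lie in the disc. They give the same $w$ and $M+1$ equally spaced values of $\log u$. Solving the resulting Vandermonde system gives $|B_l(w)|\le C\eta^{1-\delta}$ on the circle $|w|=e^{-\Lambda}/M$. Cauchy's inequalities prove (17).

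**3.** We next compare shifted germs. For each type and each $0<\delta<1/2$, there are $\mu,C>0$ such that the following holds. Let $g,\tilde g$ have this type, let $0\le\theta\le\mu$, and suppose that $|g(u+\theta)-\tilde g(u)|\le\eta$ on $[0,r_M/2]$ outside a set of measure at most $\mu$. Then

$$|g(\theta)-\tilde g(0)|\le C\eta^{1-\delta}\quad\text{for an analytic type},\tag{18}$$

$$\theta+|g(0)-\tilde g(0)|\le C\eta^{1-\delta}\quad\text{for a marked type}.\tag{19}$$

For (18), apply (17) to the constant coefficient of $g(u+\theta)-\tilde g(u)$.

For (19), put $D(u)=u[g(u)+\theta g'(u)-\tilde g(u)]$. This function has the form required in part 2. The interval used there is bounded away from 0, so $|D|\le C(\eta+\theta^2)$ on it, outside the exceptional set. By (16), the coefficient of $u^\lambda\log^lu$ in $D$ is $\theta\lambda c_{\lambda,l}$. Hence

$$\theta\le C\eta^{1-\delta}+C\theta^{2-2\delta}.$$

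After decreasing the upper bound $\mu$ on $\theta$, we can absorb the last term on the left. Thus both $\theta$ and $(\eta+\theta^2)^{1-\delta}$ are at most $C\eta^{1-\delta}$. The coefficient of $u$ in $D$ is $g(0)-\tilde g(0)+\theta(c_{1,0}+c_{1,1})$, and another use of (17) completes (19).

**4.** Consider three functionals $\Theta$, each defined on a family of continuous functions on an interval $I$.

(A) $I=[-2,1]$. The function $\phi$ vanishes on $[z,1]$ for some $z\in[-1,1]$, and $\phi(z-u)$ restricts to a nonzero germ. Put $\Theta(\phi)=z$, the right end of its support.

(B) $I=[-1,\pi+1]$. The function $\phi$ attains its minimum at some $z\in[0,\pi]$, and both $\phi(z\pm u)$ restrict to germs. Put $\Theta(\phi)=\min\phi$.

(C) $I=[0,1]$, and $\phi$ restricts to a germ. Put $\Theta(\phi)=\phi(0)$.

Fix $\delta$. We claim that each family is a countable union of closed sets $K_j\subset C(I)$ with the following property. There are $\mu_j,C_j>0$ such that, for $\phi,\psi\in K_j$,

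$$\operatorname{meas}\{|\phi-\psi|>\eta\}\le\mu_j\quad\Longrightarrow\quad|\Theta(\phi)-\Theta(\psi)|\le C_j\eta^{1-\delta}.\tag{20}$$

To form such a set, prescribe the types of the germs, using a marked type in (A). In (A) and (B), also restrict $z$ to a closed interval shorter than the numbers $\mu$ from part 3. Countably many choices cover the family. Compactness of the types and of the interval shows that each set is closed.

In (A), implication (20) follows from (19), with $\theta$ the distance between the two endpoints. In (C), it follows from (18) or (19) with $\theta=0$.

In (B), suppose that $z_\phi\le z_\psi$. If either side has marked type, (19) compares the two minimum values directly. Otherwise apply (18) to the right of $z_\psi$ and to the left of $z_\phi$. This gives

$$\min\phi\le\phi(z_\psi)\le\min\psi+C\eta^{1-\delta},\qquad\min\psi\le\psi(z_\phi)\le\min\phi+C\eta^{1-\delta}.$$

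The claim is proved.

**5.** Let $\phi$ belong to one of these families. Suppose that we are given

* continuous *rough estimates* $\phi_s^\circ$, with $\|\phi_s^\circ-\phi\|_\infty\le1/\log s$ eventually;
* measurable *fine estimates* $\phi_s$, such that $\phi_s(z)$ is a good estimate of $\phi(z)$ for almost every $z$.

We construct a good estimate of $\Theta(\phi)$. Selection among countably many closed hypotheses is a familiar device (see Dembo and Peres, 1994).

Fix $\delta$. Select the first $j\le s$ for which $\phi_s^\circ$ has distance at most $1/\log s$ from $K_j$. In a fixed dense sequence of $K_j$, select the first $\psi$ such that

$$\operatorname{meas}\{|\phi_s-\psi|>2s^{-1/2+\delta}\}\le\mu_j/2 .$$

Output $\Theta(\psi)$, or 0 if a selection is impossible.

Since the sets are closed, the selected $j$ is eventually the first index with $\phi\in K_j$. By dominated convergence, the measure of $\{|\phi_s-\phi|>s^{-1/2+\delta}\}$ tends to zero. Thus $\psi$ eventually exists, and (20) applies with $\eta=3s^{-1/2+\delta}$. The error is eventually at most $s^{-1/2+2\delta}$.

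For each integer $i\ge1$ we therefore have an interval of radius $s^{-1/2+1/i}$ that eventually contains $\Theta(\phi)$. Take the largest $i_s\le s$ for which the first $i_s$ intervals have a common point, and output the least such point. This is a good estimate. All selections are made from countable lists, so the construction preserves joint measurability in the sample and in any parameters.

**6.** We return to (1). Let $\varepsilon_s=s^{-1/(2\alpha)}$, and take an $\varepsilon_s$-net of $X$ of size polynomial in $s$. At each point of the net, (2) bounds the probability of $F-F^s>\varepsilon_s$ by $e^{-c\sqrt s}$. The Lipschitz condition and the Borel–Cantelli lemma give

$$\|F-F^s\|_\infty=O(\varepsilon_s)\quad\text{with probability 1}.\tag{21}$$

Now fix $x$, put $f_1=f/\sqrt{1+f^2}$, and consider

$$\phi(z)=\int(f_1(x,y)-z)_+\,P(dy).$$

By (2) and the integration theorem, $\phi$ belongs to family (A), with $\Theta(\phi)=F(x)/\sqrt{1+F(x)^2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, its empirical version has uniform error $O(\sqrt{\log s/s})$ with probability 1. It therefore serves as both the rough and the fine estimate. Apply part 5 and invert the smooth transformation. For each fixed $x$, we obtain an estimate of $F(x)$ that is good with probability 1.

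**7.** Let $Q$ be any fixed polynomial. We estimate $\min_X(F+Q)$. Choose $a$ with $X\subset[-a,a]^n$, and define on $[-1,\pi+1]^n$

$$\Phi_n(z_1,\dots,z_n)=(F+Q)\big(\pi_X(a\cos z_1,\dots,a\cos z_n)\big),\qquad\Phi_{j-1}=\min_{z_j}\Phi_j .$$

These functions are continuous and subanalytic, and $\Phi_0=\min_X(F+Q)$.

We claim that, at each fixed argument, $\Phi_j$ has an estimate that is good with probability 1. For $j=n$ this is part 6. Suppose it holds for $j$, and fix $z_1,\dots,z_{j-1}$. As a function of $z_j$, $\Phi_j$ belongs to family (B). By Fubini's theorem, with probability 1 its estimates are good for almost every $z_j$. Replacing $F$ by $F^s$ gives rough estimates, by (21). Part 5 now proves the claim for $j-1$.

Taking $Q=0$ defines $\hat F_s$.

**8.** Finally we recover $x^\circ$. For each coordinate $i$ and $0<t\le1$, put

$$\phi(t)=t^{-2}\Big[\min_X\big(F+t|x|^2+t^2x_i\big)-\min_X\big(F+t|x|^2\big)\Big].$$

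This number lies between the $i$-th coordinates of the two minimizers. As $t\to0$, every limit point of either minimizer minimizes $|x|^2$ over the solution set of (1), and so equals $x^\circ$. Hence $\phi$ extends to a continuous subanalytic function with $\phi(0)=x_i^\circ$. It belongs to family (C).

Part 7 and Fubini's theorem provide fine estimates of $\phi$. For a rough estimate, replace $F$ by $F^s$ and $t$ by $\max\{t,t_s\}$, where $t_s=e^{-\sqrt{\log s}}$. By (21) and the fractional power series of $\phi$, the uniform error is

$$O(\varepsilon_st_s^{-2}+t_s^{1/M})=o(1/\log s)$$

for some $M$. Part 5 gives a good estimate of $x_i^\circ$. Let $\hat x_s$ be the projection on $X$ of the vector of these estimates. Since $F$ is Lipschitz, all the assertions follow. ∎

## 4. Lower bounds

One example shows both the loss in using (3) and the limits of all sampling rules. Let $X=[-1,1]$. Let $Y$ consist of two disjoint closed balls $Y_\pm\subset R^m$ of radius 2, and let $U$ denote squared distance to the center of the relevant ball. For $0\le\theta\le1$ put

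$$f(x,y)=x+\theta-U\ \text{ on }Y_+,\qquad f(x,y)=-x-U\ \text{ on }Y_- .\tag{22}$$

Then $F^*=\theta/2$ and $F(x)-F^*=|x+\theta/2|$. Conditions (a), (c) and (d) of Theorem 1 hold.

**Theorem 3.** *Let $m\ge5$.*

*(a) Give $P$ a density proportional to $(1-U)_+^2$. Then (22) satisfies the assumptions of Theorems 1 and 2, with $\alpha=m/2$ and any $k\ge2$. The minimizer of (3) has error of exact order $s^{-2/m}$ in probability. Moreover, there is $c>0$ such that every sampling rule satisfies, for some $\theta$,*

$$\limsup_{s\to\infty}\Pr\{F(\hat x_s)-F^*\ge cs^{-1/2}\}\ge1/4 .$$

*(b) For each $k>0$ there are $p_0,K,c>0$ with the following property. Consider all problems (22) with densities satisfying $|p-p_0|\le KU^{k/2}$ for $U\le1$. For all large $s$, every sampling rule has worst-case mean error*

$$\sup E[F(\hat x_s)-F^*]\ge c\,s^{-\frac{k+2}{2k+m}}$$

*on this class. For $k\ge2$, the algorithm of Section 2 attains this order uniformly on the class, up to logarithms.*

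*Both lower bounds also hold for the error in estimating $F^*$.*

**Proof**

**1.** Put $a=m/2>2$. A sampling rule observes which ball was hit, together with $U-\theta$ on $Y_+$ or $U$ on $Y_-$.

We use Le Cam's two-point argument (see Tsybakov, 2009). Let $\mathcal H^2$ be the squared $L^2$ distance between the square roots of two observation densities. The total variation distance for $s$ draws is at most $\sqrt s\,\mathcal H$. For any output, the errors in two problems with parameters $\theta,\theta'$ have sum at least $|\theta-\theta'|/2$. This holds for points and for values.

**2.** In (a), the assumptions of the two theorems are immediate, since the mass of $\{U\le u\}$ in either ball is asymptotic to a constant times $u^a$. Let $U_\pm$ be the smallest sampled values of $U$ in the two balls. Then $s^{1/a}U_\pm$ converge in distribution to independent Weibull variables. With probability tending to 1, the minimizer of (3) has error $|U_+-U_-|/2$. This proves the claim about its order.

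The square root of the density of $U$ is proportional to $u_+^{(a-1)/2}(1-u)_+$. It is absolutely continuous and has a square-integrable derivative, because $a>2$. Hence $\mathcal H\le C|\theta-\theta'|$.

Let $q_s(\theta)$ be the probability in (a), and put $\Delta=4cs^{-1/2}$. For small $c$, part 1 gives $q_s(\theta)+q_s(\theta+\Delta)\ge1/2$. Thus $\int_0^1q_s\ge(1-\Delta)/4$. By the reverse Fatou lemma, $\limsup q_s(\theta)\ge1/4$ for some $\theta$.

**3.** For (b), choose a smooth density $p(U)$ that equals a constant $p_0>0$ for $U\le1$ and vanishes for $U\ge2$. The first problem has this density and $\theta=0$.

For the second, take a small $t>0$ and put $\theta=t^{1+k/2}$. Let $0\le\chi\le1$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. The function $\omega(u)=u-\theta\chi(u/t)$ is increasing for small $t$. On $Y_+$, replace the density by

$$p(\omega(U))\,\big(\omega(U)/U\big)^{a-1}\omega'(U).$$

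A change of variable shows that the mass is unchanged. The new density equals $p_0$ for $U\le t$. For $t\le U\le1$ it differs from $p_0$ by at most $K\theta/t\le KU^{k/2}$, with $K$ independent of $t$. Both problems therefore belong to the class.

Up to a common factor, their observation densities on $Y_+$ are

$$p(z)z_+^{a-1}\qquad\text{and}\qquad p(\omega(z+\theta))\,\omega(z+\theta)^{a-1}\omega'(z+\theta),\quad z\ge-\theta .$$

They coincide for $z\ge2t$. Their ratio is $1+O(\theta/z)$ on $[\theta,2t]$, and both give mass $O(\theta^a)$ to $[-\theta,\theta]$. Consequently

$$\mathcal H^2\le C\theta^a+C\theta^2\int_\theta^{2t}z^{a-3}dz\le C\theta^2t^{a-2}=Ct^{k+a}.$$

Take $t$ to be a small constant times $s^{-1/(k+a)}$. The total variation distance is then at most $1/2$, so one of the two mean errors is at least $\theta/8$. This is the required order.

Finally, the density enters the proof of Theorem 1 only through the polynomials $p_i=p_0$ and the constants in its conditions (b) and (e). These are uniform on the class, with $\alpha=m/2$. Changing $\theta$ only translates $x$ and $f$, and leaves $x^*$ in $[-1/2,0]$. The upper bound is therefore uniform. ∎

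## 5. Bounds under incompletely known distributions

The application that motivated Ermoliev and Gaivoronski is the bounding of system reliability. One seeks

$$V=\max_H\Big\{\int g^0\,dH:\ \int g^\nu\,dH\le0,\ \ \nu=1,\dots,n\Big\},$$

where $H$ ranges over the probability distributions on a compact set $Z\subset R^m$ and the $g^\nu$ are continuous. If the box $X=[0,b]^n$ contains a dual solution, then

$$V=\min_{x\in X}\ \max_{z\in Z}\Big[g^0(z)-\sum_{\nu=1}^nx_\nu g^\nu(z)\Big].$$

Suppose that disturbances $z$ are generated by a reference distribution $P$, and that only the responses $(g^0(z),\dots,g^n(z))$ are recorded. This is exactly the information available to a sampling rule.

Assume that $Z$, the responses and the bounded density of $P$ are subanalytic, and that (2) holds. Theorem 2 then estimates $V$ and the dual solution of least norm with error $s^{-1/2+o(1)}$, with probability 1. The set $Z$, its dimension, the response functions and the distribution $P$ may all be unknown. Under the smoothness and nondegeneracy conditions of Theorem 1, the algorithm of Section 2 attains the rate stated there while holding only two sampled response vectors at a time.

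## References

Bach, F. (2014). Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *J. Mach. Learn. Res.* 15, 595–627.

Bach, F. (2021). On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.* 3, 1251–1277.

Calafiore, G., and M.C. Campi (2005). Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.* 102, 25–46.

Carmon, Y., A. Jambulapati, Y. Jin and A. Sidford (2021). Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778.

Cluckers, R., and D.J. Miller (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156, 311–348.

Comte, G., J.-M. Lion and J.-P. Rolin (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44, 884–888.

Demanet, L., and A. Townsend (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19, 297–331.

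Dembo, A., and Y. Peres (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22, 106–117.

van den Dries, L., and C. Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84, 497–540.

Ermoliev, Yu., and A. Gaivoronski (1982). *A Stochastic Algorithm for Minimax Problems.* CP-82-88, IIASA, Laxenburg.

Fiacco, A.V., and G.P. McCormick (1968). *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* Wiley.

Gladin, E., A. Popova and G. Babinskii (2026). Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872.

Hall, P. (1982). On estimating the endpoint of a distribution. *Ann. Statist.* 10, 556–568.

Hastings, W.K. (1970). Monte Carlo sampling methods using Markov chains and their applications. *Biometrika* 57, 97–109.

Hettich, R., and K.O. Kortanek (1993). Semi-infinite programming: theory, methods, and applications. *SIAM Rev.* 35, 380–429.

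Kanamori, T., and A. Takeda (2012). Worst-case violation of sampled convex programs for optimization with uncertainty. *J. Optim. Theory Appl.* 152, 171–197.

Mengersen, K.L., and R.L. Tweedie (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* 24, 101–121.

Mohajerin Esfahani, P., T. Sutter and J. Lygeros (2015). Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Trans. Automat. Control* 60, 46–58.

Polyak, B.T., and A.B. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 838–855.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wei, B., W.B. Haskell and S. Zhao (2018). Corporative stochastic approximation with random constraint sampling for semi-infinite programming. arXiv:1812.09017.

Whitney, H. (1943). Differentiable even functions. *Duke Math. J.* 10, 159–160.

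Zhigljavsky, A., and A. Žilinskas (2008). *Stochastic Global Optimization.* Springer.
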